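# Distributed nonsmooth optimization with different local constraints over directed graphs via exact penalty without auxiliary states

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider $n$ agents that minimize a sum of nonsmooth convex costs on $\mathbb R^m$ under different local convex constraints. On undirected graphs, an exact penalty flow whose only states are the decision variables is known to converge exponentially if every cost is strongly convex. We extend this result, with the same rate, to every fixed strongly connected digraph, assuming Slater's condition and a nonempty bounded optimal set. The new flow is time-invariant and has no auxiliary state. It uses two spanning trees and penalty parameters chosen in advance, and $n-1$ arcs each carry a symbol with $m+1$ values besides the decision variable. Consensus and feasibility are reached in finite time, and quadratic growth of the total cost on the feasible set already gives an exponential rate. We also prove a matching lower bound. On locally tree-like digraphs, a memoryless time-invariant algorithm of penalty type whose Filippov solutions all converge to the optimum needs alphabet sizes $Q_e$ with $\sum_e(Q_e-1)\ge m(n-1)$. Our algorithm attains equality.**

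## I. Introduction

In distributed optimization, agents with private costs and constraints seek a common optimal decision by communicating with their neighbors. Exact penalties are an economical tool for this task. A nonsmooth penalty on the disagreement of neighbors enforces consensus with a finite gain, so that no multiplier has to be stored or exchanged [1]–[4].

The closest work to ours is that of Liu, Liang and Hong [1], which builds on [2]. They penalized both the consensus constraint and the different local constraints. Their flow has an ergodic $\mathcal O(1/t)$ rate for convex costs, and its distance to the optimum decays like $e^{-\alpha t}$ if every cost is $\alpha$-strongly convex [1, Theorem 4.5]. The graph must be undirected, because the two ends of an edge have to apply opposite forces. On a digraph the sign terms no longer cancel, and the consensus value can drift [5].

Methods for digraphs usually add states. Integrator states handle weight-balanced digraphs [6], [7], and gradient trackers give linear rates for smooth strongly convex costs with no constraint or a common one [8], [9]. For different local constraints, the rates in [10], [11] are sublinear. The recent linear rate in [12] requires an undirected graph and a calmness condition. The prescribed-time method for unbalanced digraphs in [13] uses Hessians, multipliers and time-varying gains.

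We ask whether the theorem of [1] survives on digraphs without any added state, and how much communication this takes. Our contributions are the following.

1) We construct a time-invariant flow without auxiliary states for every fixed strongly connected digraph, using two precomputed spanning trees. It has the global rate $e^{-\alpha t}$ of [1] when every cost is $\alpha$-strongly convex. Under Slater's condition and with a nonempty bounded optimal set, we also obtain finite-time consensus and feasibility, a last-iterate $\mathcal O(1/t)$ rate, and an exponential rate under quadratic growth of the total cost.
2) We determine exactly how much must be sent besides the decision variables, for penalty-type algorithms on locally tree-like digraphs (Definitions 1 and 2). In particular, no coupling based on the decision variables alone works there. The impossibility results in [14], [15] concern continuous couplings and so do not cover exact penalties. Ours allows arbitrary locally bounded Borel couplings.

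To our knowledge, both results are new. Section II collects the tools, and Section III states the problem. Section IV contains the transformation, the algorithm, its analysis and the lower bound. Section V works out two examples, and Section VI concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for the cardinality of a set $A$, and $c^+=\max(0,c)$. Bold letters denote stacked vectors such as $\mathbf x=col(x_1,\dots,x_n)$, and $\mathbf 1\otimes y=col(y,\dots,y)$. A function $f$ is $\alpha$-strongly convex if $f-\frac\alpha2\|\cdot\|^2$ is convex.

Call a set-valued map *regular* if it is locally bounded and has a closed graph and nonempty convex values. Regular maps are upper semicontinuous, and the subdifferential of a finite convex function is regular. A solution of $\dot z\in G(z)$ is a locally absolutely continuous function that satisfies the inclusion almost everywhere (a.e.). The Filippov map of a locally bounded Borel function $u$ is
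$$\mathcal F[u](z)=\bigcap_{\delta>0}\ \bigcap_{N\text{ null}}\overline{\mathrm{co}}\,\{u(z'):\|z'-z\|<\delta,\ z'\notin N\}.$$

We need two standard results.

*Lemma 2.1 ([16]):* Let $G$ be regular.

1) The inclusion $\dot z\in G(z)$ has a solution from every initial point. Every solution extends to a maximal one, which is defined on $[0,\infty)$ or is unbounded.
2) If a solution tends to $z_\infty$ as $t\to\infty$, then $0\in G(z_\infty)$.

Moreover, $\mathcal F[u]$ is regular, $u(z)\in\mathcal F[u](z)$ for a.e. $z$, and $\mathcal F[u]$ is contained in every regular map of which $u$ is a selection.

*Lemma 2.2 ([17]):* Let $H:\mathbb R^m\to\mathbb R$ be convex with a minimizer $x^*$, and let $\dot y\in-\partial H(y)$ on $[T,\infty)$. Then $\|y(t)-x^*\|$ is nonincreasing, $y(t)$ converges to a minimizer, and for $t>T$,
$$H(y(t))-H(x^*)\le\frac{\|y(T)-x^*\|^2}{2(t-T)},\qquad \|\dot y(t)\|\le\frac{\|y(T)-x^*\|}{t-T}\ \text{ a.e.}$$

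## III. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed digraph without loops on $\mathcal V=\{1,\dots,n\}$, where $n\ge2$. An arc $(j,i)$ lets agent $j$ send to agent $i$. Put $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$ and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. Agent $i$ alone knows the functions $f_i,g_{i1},\dots,g_{il_i}:\mathbb R^m\to\mathbb R$. The problem is
$$\min_{x\in\mathbb R^m} f(x)=\sum_{i\in\mathcal V}f_i(x)\quad\text{s.t.}\quad g_{ik}(x)\le0\ \text{ for all } i,k. \tag{1}$$
Denote its feasible set, optimal set and optimal value by $S$, $X^*$ and $f^*$.

*Assumption 1:* All $g_{ik}$ are convex, and all $f_i$ are $\alpha$-strongly convex for a known $\alpha\ge0$.

*Assumption 2:* The set $X^*$ is nonempty and bounded. There are $\bar x$ and $\beta>0$ with $g_{ik}(\bar x)\le-\beta$ for all $i,k$.

*Assumption 3:* The digraph $\mathcal G$ is strongly connected.

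The choice $\alpha=0$ is allowed, so Assumption 1 asks only for convexity. Assumption 2 holds if $S$ is bounded and has a Slater point, as in [1]. Assumption 3 cannot be weakened, since $x_i$ cannot depend on $f_j$ when no path leads from $j$ to $i$.

*Remark 1:* The setting of [1] is the special case of a connected undirected graph, with $\alpha>0$ for the exponential rate. We assume neither smoothness nor weight balance.

## IV. Main Results

We first remove the local constraints. We then design and analyze the flow, and finally prove the lower bound.

### A. Problem Transformation

Choose $K_1>(f(\bar x)-f^*)/\beta$. The parameter of [1, Theorem 4.1] qualifies by weak duality. Define the convex functions
$$M_i(x)=f_i(x)-\frac\alpha2\|x\|^2+K_1\sum_{k=1}^{l_i}g_{ik}(x)^+ .$$
Choose $\xi>\max\{\|\eta\|:\eta\in\partial M_i(x),\ x\in X^*,\ i\in\mathcal V\}$. Any number exceeding a common Lipschitz constant of the $M_i$ on a neighborhood of $S$ will do. Using the classical Lipschitz envelope [18], set
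$$h_i(x)=\inf_{z}\{M_i(z)+\xi\|x-z\|\},\qquad H(x)=\frac\alpha2\|x\|^2+\frac1n\sum_{i}h_i(x). \tag{2}$$

*Theorem 4.1:* Under Assumptions 1 and 2, each $h_i$ is convex and $\xi$-Lipschitz, and $\arg\min H=X^*$. On some convex open neighborhood $\Omega$ of $X^*$,
$$nH=f+K_1\sum_{i,k}g_{ik}^+ . \tag{3}$$

*Proof:* Slater's condition gives a multiplier $\lambda\ge0$ with $f+\sum\lambda_{ik}g_{ik}\ge f^*$ on $\mathbb R^m$. Evaluating at $\bar x$, as in [19], yields $\|\lambda\|_1\le(f(\bar x)-f^*)/\beta<K_1$. Hence the right-hand side of (3) is at least $f^*+(K_1-\|\lambda\|_1)\sum g_{ik}^+$, and its set of minimizers is $X^*$.

Suppose that $\eta\in\partial M_i(x)$ and $\|\eta\|\le\xi$. Then $M_i(z)+\xi\|x-z\|\ge M_i(x)$ for all $z$, so $h_i(x)=M_i(x)$. By upper semicontinuity of $\partial M_i$ and compactness of $X^*$, this applies for all $i$ on $\Omega=\{x:\mathrm{dist}(x,X^*)<\delta\}$ if $\delta$ is small. This proves (3). Being an infimal convolution with $\xi\|\cdot\|$ that is finite somewhere, $h_i$ is finite, convex and $\xi$-Lipschitz.

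The points of $X^*$ are local, hence global, minimizers of $H$, and $\Omega\cap\arg\min H=X^*$. Thus $X^*$ is both open and closed in the convex set $\arg\min H$, and the two sets coincide. ■

A subgradient of $M_i$ of norm at most $\xi$ is also a subgradient of $h_i$. Agent $i$ therefore has to solve the local problem in (2) only where no such subgradient exists.

### B. Algorithm Design

Let $d_0,\dots,d_m\in\mathbb R^m$ be the unit vertices of a regular simplex centered at the origin. They satisfy $\langle d_j,d_k\rangle=-1/m$ for $j\ne k$, $\sum_kd_k=0$ and $\sum_kd_kd_k^{\mathrm T}=\frac{m+1}mI$. Define
$$\psi(z)=\max_k\langle d_k,z\rangle,\qquad\varphi(z)=\max_k\langle-md_k,z\rangle .$$
The function $\varphi$ replaces the $l_1$ penalty of [1], and $\psi$ will measure disagreement.

*Lemma 4.1:* For all $z\in\mathbb R^m$, $s\in\partial\varphi(z)$ and $k$:

1) $\psi(z)\le\|z\|\le m\psi(z)$;
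2) $\|s\|\le m$ and $\langle d_k,s\rangle\le1$;
3) if $\langle d_k,z\rangle>0$, then $\langle d_k,s\rangle=1$.

*Proof:* The bound $\psi(z)\le\|z\|$ is clear. We have $z=-\frac m{m+1}\sum_k(\psi(z)-\langle d_k,z\rangle)d_k$. The coefficients in this sum are nonnegative and add up to $(m+1)\psi(z)$, which gives 1).

Next, $s$ is a convex combination of the vectors $-md_j$ whose index $j$ minimizes $\langle d_j,z\rangle$. The product $\langle d_k,-md_j\rangle$ equals $1$ for $j\ne k$ and $-m$ for $j=k$, which gives 2). Since $\min_j\langle d_j,z\rangle\le0$, an index $k$ with $\langle d_k,z\rangle>0$ is not minimizing, which gives 3). ■

The following data are fixed once, before the flow starts.

1) Choose a root $r$. For each $i\ne r$, choose an in-neighbor $p(i)$ and an out-neighbor $q(i)$ such that iterating either $p$ or $q$ leads to $r$. These two spanning trees exist by Assumption 3. Let $\mathrm{dep}(i)$ be the number of $p$-steps from $i$ to $r$.
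2) Let $\mathcal C_i=\{c\neq r:q(c)=i\}$, and define the subtree sizes $n_i=1+\sum_{c\in\mathcal C_i}n_c$. In particular, $n_r=n$.
3) Choose $K_2\ge2\xi$. Put $\gamma_i=8m$ for $i\ne r$ and $\gamma_r=(n-\frac{n-1}{8m})^{-1}$, so that
$$\sum_i\frac1{n\gamma_i}=1,\qquad\gamma_r\le\frac8{7n}. \tag{4}$$

Agents with distinct labels can find the trees by flooding their in-neighbor lists for $n-1$ rounds and applying a common rule. This reveals no cost or constraint.

The algorithm is
$$\begin{aligned}\dot x_i&=-\alpha x_i+\gamma_i\Big(-\eta_i-K_2n_is_i+K_2\sum_{c\in\mathcal C_i}n_cs_c\Big),\qquad \eta_i\in\partial h_i(x_i),\\ s_i&\in\partial\varphi(x_i-x_{p(i)})\ \ (i\ne r),\qquad s_r=0.\end{aligned} \tag{5}$$
The same $s_c$ appears in the equations of $c$ and $q(c)$.

To run (5), agent $i\neq r$ finds the smallest index $\sigma_i$ minimizing $\langle d_k,x_i-x_{p(i)}\rangle$ over $k$. It uses $s_i=-md_{\sigma_i}$ and sends $\sigma_i\in\{0,\dots,m\}$ to $q(i)$. By Lemma 2.1, all Filippov solutions of this rule solve (5). A symbol depends only on two current states and is never forwarded.

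*Remark 2:* In [1], the reaction to a penalty force returns to the neighbor that caused it. In (5), the force is caused by $p(i)$, but the reaction goes to $q(i)$. On an undirected graph one may take $q=p$. Then $q(i)$ can compute $\sigma_i$ itself, and no symbol is sent.

*Remark 3:* The use of two trees comes from push-pull methods [8], [20], which keep gradient trackers. Sliding modes have been used to follow a leader on digraphs [21] and to track averages on undirected graphs [22]. Controls with $m+1$ values are known as simplex controls [23]. What (5) adds is a memoryless coupling on a digraph that forces consensus and also cancels in a weighted sum.

### C. Existence and Convergence Analysis

Define the disagreement $D=\max_i\psi(x_i-x_r)$. By Lemma 4.1, it is nonnegative and vanishes exactly at consensus.

*Theorem 4.2:* Under Assumptions 1–3, (5) has a solution from every initial state, and all maximal solutions are global. For each of them there is $T_0\le D(0)/(2mK_2)$ such that $D>0$ on $[0,T_0)$ and $x_1=\dots=x_n=:y$ on $[T_0,\infty)$. Moreover,
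$$\dot y\in-\partial H(y)\quad\text{a.e. on }[T_0,\infty). \tag{6}$$

*Proof:* The right-hand side of (5) is regular, and $F_i:=\dot x_i+\alpha x_i$ is bounded by a constant. Lemma 2.1 therefore gives global existence. By (4) and Lemma 4.1,
$$\|F_r\|\le\frac8{7n}\big(\xi+mK_2(n-1)\big)\le\frac87mK_2. \tag{7}$$

The function $D$ is locally absolutely continuous. Consider a time at which (5) holds, $D$ is differentiable and $D>0$. Among the pairs $(i,k)$ with $\langle d_k,x_i-x_r\rangle=D$, choose one with the least $\mathrm{dep}(i)$. Then $i\ne r$ and $\langle d_k,x_{p(i)}-x_r\rangle<D$. Hence $\langle d_k,x_i-x_{p(i)}\rangle>0$, and Lemma 4.1 gives
$$\langle d_k,F_i\rangle\le8m\big(\xi-K_2n_i+K_2(n_i-1)\big)\le-4mK_2 .$$
The nonnegative function $D-\langle d_k,x_i-x_r\rangle$ vanishes at this time, and so does its derivative. With (7), we obtain
$$\dot D=-\alpha D+\langle d_k,F_i-F_r\rangle\le-\alpha D-2mK_2\quad\text{a.e. on }\{D>0\}. \tag{8}$$
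Also, $\dot D=0$ a.e. on $\{D=0\}$. Thus $D$ reaches zero by the time $D(0)/(2mK_2)$ and stays there.

Finally, divide the $i$th equation of (5) by $n\gamma_i$ and sum over $i$. Each term $K_2n_cs_c$ occurs once with each sign. At consensus, (4) gives $\dot y=-\alpha y-\frac1n\sum_i\eta_i$, which is (6). ■

*Theorem 4.3:* Under Assumptions 1–3, along every solution of (5) all $x_i(t)$ converge to a common point $x_\infty\in X^*$. There is a finite $T_1>T_0$ such that, for all $t\ge T_1$ and all $i$,
$$x_i(t)\in S,\qquad0\le f(x_i(t))-f^*\le\frac{n\,\mathrm{dist}(y(T_0),X^*)^2}{2(t-T_0)} .$$

*Proof:* Convergence follows from (6), Lemma 2.2 and Theorem 4.1. In particular, $y(t)\in\Omega$ for large $t$.

Let $z\in\Omega\setminus S$ and $w\in\partial H(z)$. By (3), $nw=\eta+K_1\sum\zeta_{ik}$ with $\eta\in\partial f(z)$ and $\zeta_{ik}\in\partial g_{ik}^+(z)$. Every term satisfies $\langle\zeta_{ik},z-\bar x\rangle\ge g_{ik}(z)^+\ge0$. For a violated constraint, $\zeta_{ik}\in\partial g_{ik}(z)$, so this product is at least $g_{ik}(z)-g_{ik}(\bar x)\ge\beta$. Therefore
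$$n\langle w,z-\bar x\rangle\ge f(z)-f(\bar x)+K_1\beta. \tag{9}$$

Take $z=y(t)$ and $w=-\dot y(t)$. Outside a null set of times, the left-hand side of (9) tends to zero by Lemma 2.2. The right-hand side tends to $f^*-f(\bar x)+K_1\beta>0$. Hence $y(t)\in S$ for a.e. large $t$, and for all large $t$ because $S$ is closed. On $S\cap\Omega$ we have $nH=f$, so Lemma 2.2 gives the estimate. ■

We now come to the main convergence theorem. For $x^*\in X^*$, let $V=\|x_r-x^*\|+mD$. Lemma 4.1 shows that
$$\max_i\|x_i-x^*\|\le V\le(2m+1)\max_i\|x_i-x^*\| .$$

*Theorem 4.4:* Under Assumptions 1–3, every solution of (5) has the following properties.

1) For all $t\ge0$,
$$\max_i\|x_i(t)-x^*\|\le V(t)\le V(0)e^{-\alpha t}.$$
2) If $f/n$ is $\mu$-strongly convex on $S$ with $\mu>0$, then $\max_i\|x_i(t)-x^*\|=\mathcal O(e^{-\mu t})$.
3) If $f(x)-f^*\ge\frac{n\mu}2\mathrm{dist}(x,X^*)^2$ with $\mu>0$ for all $x\in S$ near $X^*$, then $\max_i\|x_i(t)-x_\infty\|=\mathcal O(e^{-\mu t/2})$.

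Parts 2) and 3) allow $\alpha=0$, and the algorithm does not use $\mu$. Their implied constants may depend on the solution.

*Proof:* 1) Since $0\in\partial H(x^*)$, there are $\eta_i^*\in\partial h_i(x^*)$ with
$$\alpha x^*+\frac1n\sum_i\eta_i^*=0. \tag{10}$$
Thus $\alpha\|x^*\|\le\xi\le K_2/2$. From $\dot x_r=-\alpha(x_r-x^*)+F_r-\alpha x^*$ and (7),
$$\frac d{dt}\|x_r-x^*\|\le-\alpha\|x_r-x^*\|+2mK_2\quad\text{a.e.}$$
Adding $m$ times (8) gives $\dot V\le-\alpha V$ a.e. on $[0,T_0)$. On $[T_0,\infty)$ we have $V=\|y-x^*\|$, and the same inequality follows from (6) and the $\alpha$-strong convexity of $H$.

2) By Theorem 4.3, $y(t)$ eventually lies in the convex set $S\cap\Omega$, where $H=f/n$. So $H$ is $\mu$-strongly convex on the segment from $y(t)$ to $x^*$. Comparing the subgradients $-\dot y$ and $0$ at its ends gives $\langle\dot y,y-x^*\rangle\le-\mu\|y-x^*\|^2$ a.e., and the claim follows.

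3) Let $\Pi$ be the projection onto $X^*$, and let $\rho=\|y-\Pi y\|$. For a.e. large $t$, we have $y\in S\cap\Omega$ and
$$\frac12\frac d{dt}\rho^2=\langle\dot y,y-\Pi y\rangle\le-\frac{f(y)-f^*}n\le-\frac\mu2\rho^2 .$$
Hence $\rho(t)=\mathcal O(e^{-\mu t/2})$. Lemma 2.2, applied from time $t$ with the minimizer $\Pi y(t)$, gives $\|x_\infty-\Pi y(t)\|\le\rho(t)$. Therefore $\|y(t)-x_\infty\|\le2\rho(t)$. ■

*Remark 4:* Part 1) extends [1, Theorem 4.5] to all strongly connected digraphs. The function $V$ of [1] is a squared distance, so the rates agree. The time scales agree as well: the gains $\gamma_i$ have harmonic mean one, and near $X^*$ the flow of [1] also follows (6) while it is at consensus. If $f_i$ is $\alpha_i$-strongly convex, part 2) gives the asymptotic rate $\frac1n\sum_i\alpha_i$ in place of $\min_i\alpha_i$. The estimates in 2) and 3) are standard for centralized flows, and finite-time consensus and feasibility make them applicable here.

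An ideal sliding mode switches infinitely fast, here as in [1]. The next theorem shows that the accuracy degrades continuously under measurement errors and symbol delays.

*Theorem 4.5:* Let Assumptions 1–3 hold with $\alpha>0$. In (5), let $s_i(t)\in\partial\varphi(x_i(t)-x_{p(i)}(t)+\omega_i(t))$ be measurable, with $\|\omega_i(t)\|\le\epsilon$. Let $q(c)$ use $s_c(t-\tau_c)$, where $\tau_c\in[0,\tau]$ is constant and $s_c=0$ at negative times. Then, with $\Delta=mn(2\epsilon+K_2\tau)$, every solution satisfies
$$\limsup_{t\to\infty}\max_i\|x_i(t)-x^*\|\le2\Delta+2\sqrt{\xi\Delta/\alpha}.$$

*Proof:* Replace $D$ by $D_\epsilon=\max_{i,k}\{\langle d_k,x_i-x_r\rangle-\epsilon\,\mathrm{dep}(i)\}\ge0$. If $D_\epsilon>0$, a maximizing pair of least depth has $\langle d_k,x_i-x_{p(i)}\rangle>\epsilon$, so $\langle d_k,s_i\rangle=1$. The delayed signals still obey part 2) of Lemma 4.1. Hence the inequality in (8) holds for $D_\epsilon$, and after a finite time $\|x_i-x_r\|\le mn\epsilon$ for all $i$. Define
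$$\hat x=\sum_i\frac{x_i}{n\gamma_i},\qquad y=\hat x+\frac{K_2}n\sum_{c\ne r}n_c\int_{t-\tau_c}^ts_c(\theta)\,d\theta .$$
From then on, $\|x_i-y\|\le\Delta$ and $\|\hat x-y\|\le\Delta$. The coupling terms cancel in $\dot y$, which leaves $\dot y=-\alpha\hat x-\frac1n\sum_i\eta_i$.

Monotonicity of $\partial h_i$ gives $\langle\eta_i-\eta_i^*,y-x^*\rangle\ge\langle\eta_i-\eta_i^*,y-x_i\rangle\ge-2\xi\Delta$. With (10) and $\rho=\|y-x^*\|$,
$$\frac d{dt}\rho^2\le-2\alpha\rho^2+2\alpha\Delta\rho+4\xi\Delta\le-\alpha\rho^2+\alpha\Delta^2+4\xi\Delta .$$
Thus $\limsup\rho\le\Delta+2\sqrt{\xi\Delta/\alpha}$, and the claim follows. ■

Holding each symbol over a sampling period is covered by this theorem. The velocities are bounded, so holding causes an error $\omega_i$ of the order of the period.

### D. Necessity of the Symbols

We now consider arbitrary memoryless couplings in place of the consensus penalty.

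*Definition 1:* A *penalty-type algorithm* consists of:

- for each arc $e=(j,i)$, a symbol $\sigma_e\in\{1,\dots,Q_e\}$ that is a Borel function of $(x_k)_{k\in\bar{\mathcal N}_j}$;
- for each agent $i$, a gain $\gamma_i>0$ and a coupling $u_i\in\mathbb R^m$ that is a locally bounded Borel function of $(x_j)_{j\in\bar{\mathcal N}_i}$ and of the symbols entering $i$.

Substituting the symbols gives a function $\mathbf u(\mathbf x)$. The dynamics are
$$\dot x_i\in\gamma_i\big(-\partial\Theta_i(x_i)+w_i\big),\qquad\mathbf w\in W(\mathbf x):=\mathcal F[\mathbf u](\mathbf x), \tag{11}$$
where $\Theta_i$, the penalized cost of agent $i$, is finite and convex. An arc with $Q_e=1$ carries only the decision variable.

Let $B$ be the open unit ball of $\mathbb R^m$. We test (11) on the problems
$$f_i(x)=\tfrac12\|x-b_i\|^2,\qquad g_{i1}(x)=\|x\|-2,\qquad\mathbf b\in B^n, \tag{12}$$
whose solution is $\bar b=\frac1n\sum_ib_i$. We require that $\Theta_i=f_i$ on $B$, where the constraints are inactive. The gains, symbol maps and couplings may depend on the whole graph, but not on $\mathbf b$. The algorithm is *exact* if, for all $\mathbf b\in B^n$ and $y\in B$, every maximal solution from $\mathbf 1\otimes y$ is global and tends to $\mathbf 1\otimes\bar b$. No rate is required.

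*Definition 2:* Put $\mathcal T_i=\bigcup_{j\in\bar{\mathcal N}_i}\bar{\mathcal N}_j$. The digraph is *locally tree-like* if, for all $i\ne k$:

- (C1) $|\bar{\mathcal N}_i\cap\bar{\mathcal N}_k|\le1$;
- (C2) the sets $\{i\}$ and $\bar{\mathcal N}_j$, $j\in\mathcal N_i$, are pairwise disjoint;
- (C3) either $|\mathcal T_i\cap\mathcal T_k|\le1$, or $\mathcal T_i\cap\mathcal T_k=\bar{\mathcal N}_j$ for some $j\in\bar{\mathcal N}_i\cap\bar{\mathcal N}_k$.

Directed cycles with $n\ge5$ are locally tree-like. So is every orientation of a simple graph with no cycle shorter than nine. Indeed, a failure of (C1) or (C2) would give a cycle of length at most four. Each $\mathcal T_i$ carries an in-tree of depth at most two, and two such trees meet in a subtree or not at all, since otherwise there is a cycle of length at most eight. If this subtree contains an arc, its sink $j$ has depth at most one in both trees and exactly one in at least one of them. This gives (C3).

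*Theorem 4.6:* On every strongly connected locally tree-like digraph, the minimum of $\sum_{e\in\mathcal E}(Q_e-1)$ over all exact penalty-type algorithms equals $m(n-1)$. Algorithm (5) attains it.

*Proof:* For (12), take $\alpha=\xi=1$, $K_1=n$ and $K_2=2$ in (5). The rule of Section IV-B then has the form (11) with
$$\Theta_i=h_i+\tfrac12\|\cdot\|^2,\qquad u_i=(1-\gamma_i^{-1})x_i-K_2n_is_i+K_2\sum_{c\in\mathcal C_i}n_cs_c .$$
It is exact by Theorem 4.3. It has $Q_e=m+1$ on $n-1$ arcs and $Q_e=1$ on the others.

Conversely, suppose that an exact algorithm has $\sum_e(Q_e-1)<m(n-1)$. Note that $\mathbf x\in B^n$ is an equilibrium of (11) if and only if $\mathbf x-\mathbf b\in W(\mathbf x)$. Fix $\epsilon>0$ with $(4^n+n+2|\mathcal E|)\epsilon\le\frac14$.

*Step 1: the couplings almost cancel.* Exactness for $\mathbf b=0$ and Lemma 2.1 give $0\in W(0)$. Let $\mathbf w\in W(0)$. By convexity, $\theta\mathbf w\in W(0)\cap B^n$ for small $\theta>0$. For $\mathbf b=-\theta\mathbf w$, the constant function $\mathbf x=0$ is then a solution. Exactness forces $\bar b=0$, that is, $\sum_iw_i=0$.

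Since $W$ is upper semicontinuous and contains $\mathbf u$ a.e., there is $\delta\in(0,\frac12)$ such that
$$\Big\|\sum_iu_i(\mathbf x)\Big\|\le\epsilon\quad\text{for a.e. }\mathbf x\in(\delta B)^n. \tag{13}$$

*Step 2: the couplings split into forces along arcs.* We use Hoeffding's decomposition [24]. For a bounded Borel function $\phi$ on $(\delta B)^n$ and $C\subset\mathcal V$, let $E_C\phi$ be the uniform average of $\phi$ over the variables $x_j$, $j\notin C$. Put $\phi^A=\sum_{C\subset A}(-1)^{|A\setminus C|}E_C\phi$. Inclusion–exclusion gives
$$\phi=\sum_{A\subset\mathcal V}\phi^A,\qquad(E_C\phi)^A=\begin{cases}\phi^A,&A\subset C,\\0,&\text{otherwise.}\end{cases}$$
Since $u_i$ depends only on the variables in $\mathcal T_i$, we have $u_i^A=0$ unless $A\subset\mathcal T_i$. By (13), $\|(\sum_iu_i)^A\|\le2^n\epsilon$ a.e.

For $e=(j,i)$, define $J_e=E_{\bar{\mathcal N}_j}u_i$. By (C2), the only arguments of $u_i$ that involve variables in $\bar{\mathcal N}_j$ are $x_j$ and $\sigma_e$. Hence $J_e=J_e(x_j,\sigma_e)$, where each $J_e(\cdot,\sigma)$ is bounded and Borel. Let $\chi_e\in\mathbb R^n$ have the entry $1$ at $i$, the entry $-1$ at $j$, and zeros elsewhere. Set
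$$\mathbf R=\mathbf u-\sum_e\chi_e\otimes J_e,\qquad\text{so that}\quad\sum_iR_i=\sum_iu_i .$$

We claim that for $|A|\ge2$, at most one block $R_k^A$ is nonzero.

- Suppose that $A$ lies in no $\bar{\mathcal N}_j$. Then all $J_e^A$ vanish. By (C3), $A$ lies in at most one $\mathcal T_k$, and the claim follows.
- Suppose that $A\subset\bar{\mathcal N}_j$. This $j$ is unique by (C1), so $J_e^A=0$ unless $e$ leaves $j$. If $(j,k)\in\mathcal E$, then $R_k^A=u_k^A-J_{(j,k)}^A=0$. For any other $k\ne j$ we have $A\not\subset\mathcal T_k$, since otherwise (C3) for the pair $j,k$ and the uniqueness of $j$ would give $j\in\bar{\mathcal N}_k$. Hence $R_k^A=u_k^A=0$, and only block $j$ remains.

The remaining block must equal $(\sum_iu_i)^A$, so $\|\mathbf R^A\|\le2^n\epsilon$ a.e. Put $\Phi_j(x_j)=\mathbf R^{\{j\}}+\mathbf R^\emptyset/n$. Summing over $A$ gives
$$\Big\|\mathbf u(\mathbf x)-\sum_j\Phi_j(x_j)-\sum_{e=(j,i)}\chi_e\otimes J_e(x_j,\sigma_e)\Big\|\le4^n\epsilon\quad\text{a.e. on }(\delta B)^n. \tag{14}$$

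*Step 3: the dependence on single states is frozen.* Call a Borel set *thick* in an open ball if it meets every open sub-ball in positive measure. If finitely many Borel sets cover a ball, one of them is thick in some sub-ball. Otherwise we could shrink the ball once for each set so as to make that set null in it, and we would end with a ball of measure zero.

For each $j$, partition $\delta B$ into finitely many Borel sets on which $\Phi_j$ and all $J_e(\cdot,\sigma)$ with $e$ leaving $j$ vary by at most $\epsilon$. This is possible because these finitely many functions are bounded. Apply the observation above for $j=1,\dots,n$ in turn, noting that thickness passes to sub-balls. We obtain one open ball $B'\subset\delta B$ and cells $Y_1,\dots,Y_n$ that are all thick in $B'$.

Pick $x_j^0\in Y_j$ and define the affine subspace
$$\mathcal A=\sum_j\Phi_j(x_j^0)+\sum_{e=(j,i)}\chi_e\otimes\mathrm{aff}\{J_e(x_j^0,\sigma):1\le\sigma\le Q_e\}.$$
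Its dimension is at most $\sum_e(Q_e-1)<m(n-1)$. Let $\mathcal A'$ be its closed $\frac14$-neighborhood, which is convex. By (14) and the choice of $\epsilon$, we have $\mathbf u(\mathbf x)\in W(\mathbf x)\cap\mathcal A'$ for a.e. $\mathbf x\in\prod_jY_j$. By thickness, such points are dense in $(B')^n$. Since $W$ is regular, it follows that $W(\mathbf x)\cap\mathcal A'\ne\emptyset$ for every $\mathbf x\in(B')^n$.

*Step 4: some solution misses the optimum.* Define $W'=W\cap\mathcal A'$ on the open set $(B')^n$, and $W'=W$ elsewhere. Then $W'$ is regular and contained in $W$.

The space $\{\mathbf c:\sum_ic_i=0\}$ has dimension $m(n-1)>\dim\mathcal A$. It therefore contains a unit vector $\mathbf c$ such that $\langle\mathbf c,\cdot\rangle$ is constant on $\mathcal A$. Choose the sign of $\mathbf c$ so that this constant is nonnegative. Then $\mathrm{dist}(-\mathbf c/2,\mathcal A)\ge\frac12$.

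Let $y$ be the center of $B'$ and put $\mathbf b=\mathbf 1\otimes y+\mathbf c/2$. Then $\mathbf b\in B^n$ and $\bar b=y$. Take a maximal solution from $\mathbf 1\otimes y$ of (11) with $W'$ in place of $W$. It also solves (11), so by exactness it cannot escape in finite time, and it tends to $\mathbf 1\otimes y$. Lemma 2.1, applied to the inclusion with $W'$, gives
$$-\mathbf c/2=\mathbf 1\otimes y-\mathbf b\in W'(\mathbf 1\otimes y)\subset\mathcal A'.$$
This contradicts $\mathrm{dist}(-\mathbf c/2,\mathcal A)\ge\frac12$. ■

*Remark 5:* On a directed cycle with $n\ge5$ and $n>m$, some arc needs $m+1$ symbols, because $n(m-1)<m(n-1)$. If all $Q_e=1$, the proof works with $J_e=0$ and needs only (C1). Hence exchanging the decision variables alone fails on every directed cycle with $n\ge3$. Time-varying gains, auxiliary states and cost-dependent messages lie outside Definition 1, and the theorem says nothing about them.

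## V. Illustrative Examples

Both examples are treated analytically.

*Example 1:* Consider (12) with $m=1$ on the cycle $1\to2\to\dots\to5\to1$. Applying the rule of [1] to in-neighbors gives, on $B^5$,
$$\dot x_i=b_i-x_i-K_2\,\mathrm{sgn}(x_i-x_{i-1}),\qquad x_0:=x_5 .$$
Every nonconstant sign vector occurs on open sets arbitrarily near consensus. The convex hull of these vectors contains all coordinate vectors and their negatives. Hence every $y\in B$ with $\sum_i|b_i-y|\le K_2$ gives an equilibrium. For $K_2\ge10$, all consensus points in $B^5$ are equilibria.

For (5), take $r=1$, let $p(i)$ and $q(i)$ be the predecessor and successor of $i$, and use the parameters from the proof of Theorem 4.6. On $B^5$ the algorithm reads
$$\dot x_1=-x_1+\tfrac29(b_1+8s_5),\qquad\dot x_i=-x_i+8\big(b_i-2(i-1)s_i+2(i-2)s_{i-1}\big),$$
with $s_i=\mathrm{sgn}(x_i-x_{i-1})$ for $i=2,\dots,5$. From a common initial value $y_0\in B$, Theorem 4.2 gives $x_i(t)=\bar b+(y_0-\bar b)e^{-t}$. Four arcs carry a binary symbol, and by Theorem 4.6 three binary symbols would not suffice.

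*Example 2:* Let $m=2$, and let $\mathcal G$ be any strongly connected digraph. Suppose that the costs are linear and that $f(x)/n=x^{(1)}$, the first coordinate of $x$. Agents 1 and 2 impose $\|x-(1,0)\|\le2$ and $\|x+(1,0)\|\le2$, respectively. The origin is a Slater point, and $x^*=(-1,0)$. The first constraint gives
$$\|x-x^*\|^2\le4(x^{(1)}+1)=\tfrac4n(f(x)-f^*)\quad\text{on }S.$$
No cost is strongly convex, so [1, Theorem 4.5] does not apply even on an undirected graph. Theorem 4.4 with $\alpha=0$ and $\mu=\frac12$ gives the rate $\mathcal O(e^{-t/4})$.

## VI. Conclusion

The exponential convergence of the exact penalty method has been extended from undirected graphs to all fixed strongly connected digraphs, with no auxiliary state and under a weaker growth condition. The price is a pair of precomputed spanning trees and a symbol with $m+1$ values on $n-1$ arcs. For penalty-type algorithms on locally tree-like digraphs, this symbol count is exactly minimal. The minimal count on a general digraph remains open, as does a design that needs no precomputed trees.
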